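\documentclass[11pt,letterpaper]{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\let\hat\widehat
\let\tilde\widetilde
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Sur}{\mathrm{Sur}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Dim}{\mathit{dim}}
\newcommand{\ud}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title{From One Episode to the Next: A Short Proof of the Phase Transition in Dynamic Service Fee Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

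\begin{document}
\maketitle

\begin{abstract}
We revisit service fee pricing by a platform that learns demand from confounded transactions with a strategic buyer. Ai, Simchi-Levi and Zhu showed that the optimal regret over $T$ rounds is $\tilde\Theta(\sqrt T\wedge\sigma_S^{-2})$, where $\sigma_S^2$ is the variance of supply. We give a short proof of their theorem, for their algorithm and their general function classes. One exponential moment, taken jointly over two consecutive episodes, replaces all of the empirical-process theory. One slope estimate covers every level of supply noise, and one scalar family of markets gives the entire lower bound. The only inequality we import is Bernstein's. The argument also saves a logarithmic factor in the upper bounds and sharpens the lower bound to $\Omega(\sigma_S^{-2}\log(1+\sigma_S^2\sqrt T))$.
\end{abstract}

\section{Introduction}
A delivery or ticketing platform that charges a fee on each unit sold must learn how purchases respond to that fee. Its data are poorly suited to the task. Price and quantity are determined together, so a regression of one on the other is biased. Moreover, a buyer who knows that the platform is learning may distort her purchases to obtain lower fees later.

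\citet{ASZ}, abbreviated below as ASZ, address both difficulties with an algorithm that uses the fee as an instrument and updates its estimates rarely. Their main theorem identifies a \emph{phase transition}. Up to logarithms, the optimal regret is $\sqrt T$ when $\sigma_S^2$ is below $1/\sqrt T$, and $\sigma_S^{-2}$ when it is above. Demand may depend on market features through any bounded class with polynomial covering numbers, including deep neural networks.

Their proof has many parts. The regression step embeds the class in a star-shaped one, computes two critical radii from entropy integrals, and applies concentration for log-concave measures. It then passes from the sample to the population and back to a new sample. The demand slope is analyzed three times, once for each regime. The lower bounds use a two-point testing argument when $\sigma_S=0$, and otherwise the multivariate van Trees inequality followed by an induction over dyadic horizons. We show that these steps can be removed or merged.

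\paragraph{Contributions.} We prove all five formal statements that make up the main theorem of ASZ (their Theorems 4.1--4.5), without using any of their lemmas.

\textbf{(i)} We bound the error of least squares directly on the rounds where it is charged. The next episode serves as a ghost sample, and a union bound over a single net completes the argument (Lemma~\ref{lem:ls}).

\textbf{(ii)} We treat the slope once. Each regime follows by substituting two deterministic sums into the same inequality (Lemma~\ref{lem:episode}).

\textbf{(iii)} We obtain the lower bound for every $\sigma_S\ge0$ from one integration by parts in one variable, with no induction (Theorem~\ref{thm:lower}).

\textbf{(iv)} We need slightly less and conclude slightly more. Demand noise need not be log-concave, supply noise need not be Gaussian in the lower bound, and the buyer's patience costs only an additive term.

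\subsection{Related Work}
\paragraph{Instrumental Variables in Pricing.}
The model, the algorithm and the theorem are due to ASZ. They extend \citet{ASZ24}, where demand is linear and has no features. Earlier, \citet{NSW} used random price shocks as instruments. We know of no proof of the general theorem other than that of ASZ.

\paragraph{Pricing with Strategic Buyers.}
The use of delayed updates against an impatient buyer goes back to \citet{ARS}; see also \citet{GJM}. Our Proposition~\ref{prop:buyer} follows the argument of Proposition B.3 in ASZ. That step was already short, and we include it for completeness.

\paragraph{Lower Bounds for Demand Learning.}
Demand curves that cross at an uninformative price appear in \citet{BR}. \citet{KZ} apply the van Trees inequality \citep{GL} to pricing and bound the information by the regret. \citet{BSX} combine it with localized priors to establish phase transitions. Scaling the demand noise with the slope is a device of ASZ. Our lower bound puts these ideas together in a one-parameter family.

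\paragraph{Least Squares and Covering Numbers.}
Fast rates from an exponential moment and a union bound are standard in well-specified models \citep{Zhang,ADKLS}. The closest statement to ours is the finite-class lemma for offset processes of \citet{LRS}. ASZ also work with an offset process, which they control by localization. Ghost samples date to \citet{VC}. Lemma~\ref{lem:ls} adapts these techniques to doubling episodes, where the ghost sample is part of the actual data.

\section{Problem Formulation}\label{sec:pre}
We recall the model of ASZ. There are $T\ge2$ rounds, and all features and shocks are mutually independent. A variable $X$ is $\eta$-sub-Gaussian if $\E e^{sX}\le e^{s^2\eta^2/2}$ for all real $s$.

\paragraph{Sellers and the Platform.}
Inverse supply in round $t$ is $P_{St}(Q)=c_t+\alpha_1Q$, where $c_t=\alpha_0+\epsilon_{St}$ and $\alpha_1\ge0$. The shock $\epsilon_{St}$ is centered and $\eta_S$-sub-Gaussian, with variance $\sigma_S^2\le\eta_S^2$. We take $\eta_S=0$ if $\sigma_S=0$. The platform sees this curve and a feature vector $x_t$, and then posts a fee $a_t$.

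\paragraph{The Buyer.}
Inverse demand is $P_{Dt}(Q)=\beta Q+f(x_t)+\epsilon_{Dt}$, with $\beta<0$ and $f\in\cF$ unknown. The shock $\epsilon_{Dt}$ is centered and $\eta_D$-sub-Gaussian, which includes the strongly log-concave shocks of ASZ. With $k=\alpha_1-\beta>0$, a truthful buyer would purchase
\[
q_t=\bigl(f(x_t)+\epsilon_{Dt}-c_t-a_t\bigr)/k .
\]

\paragraph{Strategic Behavior and Market Observation.}
The buyer knows the platform's policy and actually purchases $Q_t=q_t+\xi_t/k$, where the distortion $\xi_t$ is her choice. In each round she maximizes the conditional expectation of $\sum_{\tau\ge t}\gamma^{\tau-t}\Sur_\tau$. Here $\gamma\in[0,1)$ and
\begin{equation}\label{eq:surplus}
\Sur_t=\int_0^{Q_t}\bigl(P_{Dt}(Q)-P_{St}(Q)-a_t\bigr)\,\ud Q=\frac{kq_t^2}{2}-\frac{\xi_t^2}{2k}.
\end{equation}
The platform records $Q_t$ and the cutoff price
\begin{equation}\label{eq:price}
P_t=P_{St}(Q_t)+a_t=\beta Q_t+f(x_t)+\epsilon_{Dt}+\xi_t .
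\end{equation}

\paragraph{Benchmark and Regret.}
Let $\E_t$ condition on everything up to and including the choice of $a_t$. Against a truthful buyer, the fee $a$ earns $a(f(x_t)-c_t-a)/k$ in expectation, so the best fee is $a_t^*=(f(x_t)-c_t)/2$. Regret is the shortfall of $\E_t[a_tQ_t]$ from this benchmark:
\begin{equation}\label{eq:regret}
\Reg(T)=\frac1k\sum_{t=1}^T\Bigl((a_t-a_t^*)^2-a_t\,\E_t\xi_t\Bigr).
\end{equation}
As in the proofs of ASZ (see their Propositions B.5 and B.6), these affine formulas are used throughout, with no truncation of fees, prices or quantities at zero.

\section{Methodology: From One Episode to the Next}\label{sec:method}
\subsection{The \texttt{AaI} and \texttt{AAaI} algorithms}
We state the algorithms of ASZ in the closed form in which they analyze them. The algorithm \texttt{AaI} has an exploration switch $\rho\in\{0,1\}$. It runs in episodes of lengths $2,4,8,\dots$ until the horizon is reached. During an episode it holds a fixed estimate $g$ of $f$, initially $g=0$. In the $i$th round of the episode it posts
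\begin{equation}\label{eq:fee}
a_i=\frac{g(x_i)-c_i}{2}+u_i,
\end{equation}
where $u_i$ is $\rho\,i^{-1/4}$ times a fresh standard Gaussian. After an episode of length $n$, it forms the instruments $z_i=g(x_i)-2a_i-\frac1n\sum_{j}c_j$ and computes
\begin{equation}\label{eq:update}
\hat\beta=\frac{\sum_i z_i\,(P_i-g(x_i))}{\sum_i z_iQ_i},\qquad
\hat f\in\argmin_{\tilde f\in\cF}\sum_{i}\bigl(P_i-\hat\beta Q_i-\tilde f(x_i)\bigr)^2 .
\end{equation}
We set $\hat\beta=0$ if the denominator vanishes. The next episode uses $g=\hat f$.

When $\sigma_S$ is known, $\rho=\mathbf 1\{\sigma_S=0\}$. Otherwise the wrapper \texttt{AAaI} begins with a test phase of $T_0=\lceil C_0\log T\rceil$ rounds, for a large constant $C_0$. It computes the empirical variance $\hat\sigma^2$ of $c_1,\dots,c_{T_0}$ and then runs \texttt{AaI} with $\rho=\mathbf 1\{\hat\sigma^2<2/\sqrt T\}$. The test-phase fees may be random. We require only that they ignore the buyer's purchases and satisfy $|a_t|=\cO(1+|c_t|)$.

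\subsection{Three simplifications}
\paragraph{The next episode as a ghost sample.}
The estimate $\hat f$ is fitted on $n$ features and used on at most $2n$ others with the same law. For a fixed candidate with error $h$, the fitting sample contributes a factor $e^{-cn\E h^2}$ to an exponential moment. With a suitable weight, the squared error on the next sample contributes at most $e^{cn\E h^2}$. The factors cancel, so the population error never has to be estimated.

\paragraph{Truthful quantities are independent.}
The realized quantities $Q_i$ may depend on one another in a complicated way. Given the earlier episodes, however, the truthful quantities $q_i$ are independent and sub-Gaussian. Bernstein's inequality therefore applies to the numerator and the denominator of $\hat\beta-\beta$ without a separate expansion for each source of noise. In episodes longer than $(1-\gamma)^{-3}$, the buyer's distortion is of no larger order than this sampling error.

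\paragraph{One prior for every supply variance.}
We rotate the demand line about a point near the optimum, by a random amount of order $T^{-1/4}$. A policy with regret $\cO(\sqrt T)$ has information $\cO(\sqrt T+t\sigma_S^2)$ about the rotation at time $t$. Its loss in that round is at least of the order of the reciprocal. Summing over $t$ gives both sides of the transition.

\section{Main Results: Regret Bounds and Phase Transition}\label{sec:regret}
\begin{assumption}[Boundedness]\label{ass:context}
The features are i.i.d., and functions in $\cF$ take values in $[-B,B]$. There are $A,\Dim\ge1$ such that, for every $\epsilon\in(0,1]$, the class $\cF$ contains a sup-norm $\epsilon$-net of size at most $(A/\epsilon)^{\Dim}$.
\end{assumption}

The symbols $\lesssim$ and $\cO(\cdot)$ hide constants that depend only on $A,B,\alpha_0,k,\eta_D$ and an upper bound $\bar\eta$ on $\eta_S$. For \texttt{AAaI} they also depend on the test-phase constants and on $K$ below. A bound $\bar\eta$ is implicit in ASZ as well, since regret cannot tend to zero as $\sigma_S\to\infty$. We keep the dependence on the function class and on the buyer explicit through
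\[
R_0=\Dim\,\log^2T+\frac{\log T}{(1-\gamma)^3}.
\]

\subsection{Regret bounds when supply variance is known}
\begin{theorem}[Known $\sigma_S$]\label{thm:known}
Let Assumption~\ref{ass:context} hold and let $\gamma\in[0,1)$. With probability at least $1-1/T$, \texttt{AaI} satisfies
\[
\Reg(T)\lesssim R_0+
\begin{cases}
\eta_S^2\,\sigma_S^{-4}\log^2T&\text{if }\sigma_S>0,\\
\sqrt T\log T&\text{if }\sigma_S=0.
\end{cases}
\]
\end{theorem}

This implies Theorems 4.1 and 4.2 of ASZ term by term. Their bound for $\sigma_S>0$ contains $\Dim\log^2T+\eta_S^2\sigma_S^{-4}\bigl(\log^3T+(1-\gamma)^{-3}\log T\bigr)$, and $\eta_S^2\sigma_S^{-4}\ge\bar\eta^{-2}$. Their bound for $\sigma_S=0$ contains $R_0+\sqrt T\log^2T$.

\subsection{Phase transition under unknown supply variance}
Like ASZ, we add one condition when the variance has to be tested.

\begin{assumption}\label{ass:eta}
$\eta_S\le K\sigma_S$ for a constant $K$.
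\end{assumption}

\begin{theorem}[Unknown $\sigma_S$]\label{thm:unknown}
Let Assumptions~\ref{ass:context} and~\ref{ass:eta} hold, let $\gamma\in[0,1)$, and let $C_0$ be large enough in terms of $K$. With probability at least $1-1/T$, \texttt{AAaI} satisfies
\[
\Reg(T)\lesssim R_0+\bigl(\sqrt T\wedge\sigma_S^{-2}\bigr)\log^2T .
\]
\end{theorem}

Theorem 4.4 of ASZ treats $\Dim$ and $\gamma$ as constants and states the bound $\cO(\sqrt T\log^2T\wedge\sigma_S^{-2}\log^3T)$. It follows because $\sqrt T\wedge\sigma_S^{-2}\gtrsim1$. Their proof loses a further logarithm near the threshold, as they point out. Ours does not.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\alpha_0$, $\alpha_1$ and any centered supply noise with variance $\sigma_S^2\ge0$. For every algorithm there is a market with $\gamma=0$, a constant $f\in[\alpha_0+2,\alpha_0+3]$, a slope $\beta\in[-\alpha_1-2,-1]$, and Gaussian demand noise with variance in $[1,4]$, in which
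\[
\E\,\Reg(T)\ \ge\ \frac{1}{1296(\alpha_1+1)}\cdot\frac{\log(1+\sigma_S^2\sqrt T)}{\sigma_S^2}.
\]
At $\sigma_S=0$, the last fraction is read as its limit $\sqrt T$.
\end{theorem}

To compare with ASZ, put $y=\sigma_S^2\sqrt T$. If $y\le1$, the last fraction is at least $\sqrt T\log2$. If $y>1$, then
\[
\log T=2\log y+4\log(1/\sigma_S)\le6\log(1+y)\bigl(1+\max\{0,\log(1/\sigma_S)\}\bigr).
\]
The worst-case regret is therefore
\[
\Omega\left(\sqrt T\wedge\frac{\log T}{\sigma_S^2\,(1+\max\{0,\log(1/\sigma_S)\})}\right),
\]
which gives their Theorems 4.3 and 4.5. Together, Theorems~\ref{thm:unknown} and~\ref{thm:lower} establish the minimax rate $\tilde\Theta(\sqrt T\wedge\sigma_S^{-2})$. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Conclusion}
The phase transition of ASZ follows from Bernstein's inequality, an exponential moment over consecutive episodes, and an integration by parts. The function class enters only through the size of one net, so the bounds cover their linear and neural-network examples. We leave open whether the remaining logarithmic gap can be closed, and whether the power of $1/(1-\gamma)$ can be lowered.

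\appendix

\section{Auxiliary Lemma}
Write $\|X\|_{\psi_2}=\inf\{s>0:\E e^{X^2/s^2}\le2\}$. This is a norm. It is at most an absolute constant times $\eta$ if $X$ is $\eta$-sub-Gaussian or if $|X|\le\eta$. We use Bernstein's inequality for products of sub-Gaussian variables \citep[Lemma 2.7.7 and Theorem 2.8.1, after centering]{Ver}.

\begin{lemma}[Bernstein]\label{lem:bern}
Let $(X_i,Y_i)$, $i\le n$, be independent pairs with $\|X_i\|_{\psi_2}\|Y_i\|_{\psi_2}\le\kappa_i$. The two members of a pair may be dependent. Let $\delta\in(0,1)$ and $L=\log(2/\delta)$. For an absolute constant $C$, with probability at least $1-\delta$,
\[
\Bigl|\sum_i(X_iY_i-\E X_iY_i)\Bigr|\le C\Bigl(\sqrt{L\textstyle\sum_i\kappa_i^2}+L\max_i\kappa_i\Bigr).
\]
\end{lemma}

\section{Omitted Proof in Section~\ref{sec:regret}}\label{app:proofs}
Put $\Gamma=1/(1-\gamma)$, $\delta=1/(12T^2)$ and $L=\log(2/\delta)\asymp\log T$. Norms and inner products of vectors are Euclidean. The \emph{success event} is the event that, in every round,
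\[
|\epsilon_{St}|\le\eta_S\sqrt{2L},\qquad|\epsilon_{Dt}|\le\eta_D\sqrt{2L},
\]
and that $|u_i|\le\rho\,i^{-1/4}\sqrt{2L}$ in the $i$th round of every episode. By the sub-Gaussian tail bound, it fails with probability at most $3T\delta$.

\subsection{Market Proposition}
A \emph{block} is an episode or the test phase. There are $\cO(L)$ blocks.

\begin{proposition}\label{prop:buyer}
In the $i$th round of a block of length $n$, almost surely $\xi_i^2\lesssim\Gamma\gamma^{n-i+1}$. Hence $\sum_i|\xi_i|\lesssim\Gamma^{3/2}$ and $\sum_i\xi_i^2\lesssim\Gamma^2$ over the block.
\end{proposition}
\begin{proof}
Compare the buyer's strategy with buying truthfully from round $i$ on. Her purchases do not affect the fees within the block, so they do not affect the truthful quantities there. By \eqref{eq:surplus}, switching to the truth gains at least $\xi_i^2/(2k)$ within the block.

In a round $\tau$ after the block, the truthful surplus is nonnegative. Her own strategy earns at most $kq_\tau^2/2$. This has conditional mean $\cO(1)$, because \eqref{eq:fee} gives $k|q_\tau|\le\frac32B+|\epsilon_{D\tau}|+\frac12|c_\tau|+|u_\tau|$ whatever she has done. Optimality thus forces $\xi_i^2\lesssim\sum_{j\ge n-i+1}\gamma^j=\Gamma\gamma^{n-i+1}$. The two sums follow from $\sum_{j\ge1}\gamma^{j/2}\le2\Gamma$ and $\sum_{j\ge1}\gamma^j\le\Gamma$.
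\end{proof}

\subsection{Lemmas Supporting Theorems~\ref{thm:known} and~\ref{thm:unknown}}
Fix a completed episode with rounds $i=1,\dots,n$. Let $x'_1,\dots,x'_{n'}$, with $n'\le2n$, be the features of the next episode. For the estimate $\hat f$ in \eqref{eq:update}, define
\[
\Err_n=\sum_{j=1}^{n'}\bigl(\hat f(x_j')-f(x_j')\bigr)^2\le8B^2n .
\]
By \eqref{eq:price}, $\hat f$ is a least-squares fit to the responses $f(x_i)+\epsilon_{Di}+r_i$, where $r_i=\xi_i+(\beta-\hat\beta)Q_i$. The first lemma uses nothing about how $r$ depends on the data.

\begin{lemma}\label{lem:ls}
Outside an event of probability at most $\delta$, the success event implies $\Err_n\lesssim\Dim\,L+\|r\|^2$.
\end{lemma}
\begin{proof}
For a function $h$ with $|h|\le2B$, let
\[
Z(h)=\frac1{16}\sum_{j=1}^{n'}h(x_j')^2+\sum_{i=1}^n\bigl(4\epsilon_{Di}h(x_i)-h(x_i)^2\bigr).
\]
Take $\lambda=1/(16\eta_D^2+2B^2)$ and $v=\lambda h(x_1)^2/2\in[0,1]$. Averaging over $\epsilon_{Di}$ gives
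\[
\E\bigl[e^{\lambda(4\epsilon_{Di}h(x_i)-h(x_i)^2)}\bigm|x_i\bigr]\le e^{(8\lambda^2\eta_D^2-\lambda)h(x_i)^2}\le e^{-\lambda h(x_i)^2/2}.
\]
On $[0,1]$ we have $e^{v/8}\le1+v/4$ and $e^{-v}\le1-v/2$. By independence,
\[
\E e^{\lambda Z(h)}\le(\E e^{v/8})^{n'}(\E e^{-v})^n\le e^{(n'/4-n/2)\E v}\le1 .
\]
Apply Markov's inequality and a union bound over a $1/T$-net of $\cF-f$. With probability at least $1-\delta$, every $h$ in the net has $Z(h)\le\lambda^{-1}(\Dim\log(AT)+L)$. Moving $h$ by at most $1/T$ in sup norm changes $Z(h)$ by at most $5B+4\max_i|\epsilon_{Di}|$, which is $\cO(\sqrt L)$ on the success event. So $Z(h)\lesssim\Dim\,L$ for all $h\in\cF-f$.

Now take $h=\hat f-f$ and identify it with the vector $(h(x_i))_{i\le n}$. Since $\hat f$ fits at least as well as $f$, we have $\|h\|^2\le2\langle h,\epsilon_D+r\rangle$. Therefore
\[
4\langle h,\epsilon_D\rangle-\|h\|^2\ \ge\ \|h\|^2-4\langle h,r\rangle\ \ge\ -4\|r\|^2,
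\]
that is, $\Err_n/16\le Z(h)+4\|r\|^2$.
\end{proof}

It remains to bound $r$, and for this we need the slope. The size and the strength of the instrument are measured by
\[
V_n=\sum_{i=1}^n\kappa_i^2,\quad\text{where }\kappa_i=\eta_S+\rho\,i^{-1/4},
\qquad\text{and}\qquad
\Delta_n=\Bigl|\,n\sigma_S^2-4\rho\sum_{i=1}^ni^{-1/2}\Bigr| .
\]
A bound that divides by $\Delta_n=0$ is read as $+\infty$.

\begin{lemma}\label{lem:episode}
Let $n\ge L^2+\Gamma^3$. Outside an event of probability at most $6\delta$, the success event implies
\[
\Err_n\lesssim\Dim\,L+\Gamma^2+\frac{nLV_n}{\Delta_n^2}.
\]
\end{lemma}
\begin{proof}
Condition on the history before the episode, which fixes $g$ and $\rho$. Put $M=\sqrt{LV_n}$ and
\[
w_i=\epsilon_{Si}-2u_i,\qquad y_i=f(x_i)-g(x_i)+\epsilon_{Di},\qquad\bar\epsilon=\frac1n\sum_i\epsilon_{Si}.
\]
By \eqref{eq:fee}, $z_i=w_i-\bar\epsilon$ and $kq_i=f(x_i)+\epsilon_{Di}-\frac12(g(x_i)+\alpha_0)-\frac12(\epsilon_{Si}+2u_i)$. By \eqref{eq:price}, whenever the denominator is nonzero,
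\begin{equation}\label{eq:slope}
\hat\beta-\beta=\frac{\langle w-\bar\epsilon\mathbf 1,\ y+\xi\rangle}{\langle w-\bar\epsilon\mathbf 1,\ q+\xi/k\rangle}.
\end{equation}

\emph{Main terms.} The triples $(w_i,y_i,q_i)$ are independent. They satisfy $\|w_i\|_{\psi_2}\lesssim\kappa_i$ and $\|y_i\|_{\psi_2},\|q_i\|_{\psi_2}\lesssim1$. Also $\E w_iy_i=0$ and $\E w_iq_i=-(\sigma_S^2-4\rho\,i^{-1/2})/(2k)$. The sequence $\kappa_i$ is nonincreasing and $\kappa_n\ge\kappa_1n^{-1/4}$, so $V_n\ge\kappa_1^2\sqrt n\ge\kappa_1^2L$ and $L\max_i\kappa_i\le M$. Lemma~\ref{lem:bern} now gives the following five bounds, each with probability at least $1-\delta$:
\[
|\langle w,y\rangle|\lesssim M,\quad|\langle w,q\rangle-\E\langle w,q\rangle|\lesssim M,\quad n|\bar\epsilon|\lesssim M,\quad\|y\|^2\lesssim n,\quad\|q\|^2\lesssim n .
\]

\emph{Remaining terms.} Proposition~\ref{prop:buyer} gives $\|\xi\|^2\lesssim\Gamma^2\le n$, so both $y+\xi$ and $Q=q+\xi/k$ have norm $\cO(\sqrt n)$. By Cauchy--Schwarz, the terms of \eqref{eq:slope} that contain $\bar\epsilon$ are $\cO(n|\bar\epsilon|)=\cO(M)$. Next, $|w_i|\lesssim\kappa_i\sqrt L$ on the success event. The sequences $\kappa_i$ and $\gamma^{(n-i+1)/2}$ are oppositely ordered, so Chebyshev's sum inequality yields
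\[
|\langle w,\xi\rangle|\lesssim\sqrt{L\Gamma}\sum_i\kappa_i\gamma^{(n-i+1)/2}
\le\sqrt{L\Gamma}\cdot\frac{2\Gamma}{n}\sum_i\kappa_i
\le2\sqrt{\frac{\Gamma^3}{n}}\,M\le2M .
\]

\emph{Conclusion.} For some constant $C_1$, the numerator of \eqref{eq:slope} is at most $C_1M$ in absolute value, and the denominator is at least $\Delta_n/(2k)-C_1M$ in absolute value. If $\Delta_n\le4kC_1M$, the lemma follows from $\Err_n\le8B^2n$. Otherwise $|\hat\beta-\beta|\lesssim M/\Delta_n$. Then $\|r\|^2\lesssim\Gamma^2+nM^2/\Delta_n^2$, and Lemma~\ref{lem:ls} finishes the proof.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:known} and~\ref{thm:unknown}}
Assume the success event, and the conclusion of Lemma~\ref{lem:episode} for every episode to which it applies. This fails with probability at most $3T\delta+6\delta\log_2T\le9T\delta$. On this event $|a_t|,|a_t^*|\lesssim\sqrt L$ in all rounds. Within episodes, $a_t-a_t^*=\frac12(g-f)(x_t)+u_t$. We bound the contributions to \eqref{eq:regret} in turn.
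\begin{itemize}
\item The terms $a_t\E_t\xi_t$ contribute $\cO(\sqrt L\,\Gamma^{3/2})$ per block, since the bound on each $|\xi_t|$ in Proposition~\ref{prop:buyer} is deterministic. The total is $\cO(L^{3/2}\Gamma^{3/2})=\cO(L^2+L\Gamma^3)$.
\item The squared errors in the test phase, if there is one, sum to $\cO(T_0L)=\cO(L^2)$.
\item Exploration costs $\sum_iu_i^2\lesssim\rho L\sqrt n$ in an episode of length $n$, and $\cO(\rho L\sqrt T)$ in all.
\item The first episode and those whose predecessor is shorter than $L^2+\Gamma^3$ have $\cO(L^2+\Gamma^3)$ rounds in all, and $(g-f)^2\le4B^2$ in each. Lemma~\ref{lem:episode} bounds the sum of $(g-f)^2$ over each other episode.
\end{itemize}
Adding these gives
\begin{equation}\label{eq:master}
\Reg(T)\lesssim R_0+\rho L\sqrt T+L\sum_{n=2,4,8,\ldots\,\le T}\frac{nV_n}{\Delta_n^2}.
\end{equation}
We evaluate the right side in two cases.

\medskip
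\noindent\underline{(a). $\rho=0$ and $\sigma_S>0$.} Each summand equals $\eta_S^2/\sigma_S^4$, so $\Reg(T)\lesssim R_0+\eta_S^2\sigma_S^{-4}L^2$.

\medskip
\noindent\underline{(b). $\rho=1$, $\sigma_S^2\le3/\sqrt T$ and $\eta_S\lesssim\sigma_S$.} For $n\le T$ we have $n\sigma_S^2\le3\sqrt n$. Hence $V_n\lesssim\sqrt n$ and $\Delta_n\ge4\sqrt n-3\sqrt n=\sqrt n$. (The constant $3$ matters, because the two sources of noise enter $\Delta_n$ with opposite signs.) Each summand is $\cO(\sqrt n)$, so $\Reg(T)\lesssim R_0+L\sqrt T$.

\medskip
Theorem~\ref{thm:known} is case (a) together with case (b) at $\sigma_S=0$.

For Theorem~\ref{thm:unknown} we may assume $T_0<T$, as otherwise the first two items above already give the bound. We have $\hat\sigma^2=T_0^{-1}\sum_t\epsilon_{St}^2-(T_0^{-1}\sum_t\epsilon_{St})^2$, with sums over $t\le T_0$. Take $C_0$ large, so that in particular $T_0\ge L$, and apply Lemma~\ref{lem:bern} to both sums. With probability at least $1-2\delta$, for an absolute constant $C_2$,
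\[
|\hat\sigma^2-\sigma_S^2|\le C_2K^2\sigma_S^2\sqrt{L/T_0}\le\sigma_S^2/3 .
\]
If the test selects $\rho=0$, then $\sigma_S^2\ge3/(2\sqrt T)$. Case (a) applies, and $\eta_S^2\sigma_S^{-4}\le K^2\sigma_S^{-2}=K^2(\sqrt T\wedge\sigma_S^{-2})$. If it selects $\rho=1$, then $\sigma_S^2\le3/\sqrt T$. Case (b) applies, and $\sqrt T\le3(\sqrt T\wedge\sigma_S^{-2})$. The total failure probability is at most $(9T+2)\delta\le1/T$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $k_0=\alpha_1+1$ and $\omega=T^{-1/4}/2$. For $\theta\in[1-\omega,1]\subseteq[\frac12,1]$, consider the market
\[
\beta=\alpha_1-\frac{k_0}{\theta},\qquad f\equiv\alpha_0+1+\frac1\theta,\qquad\epsilon_{Dt}=\frac{\zeta_t}{\theta},\qquad\zeta_t\overset{\text{i.i.d.}}{\sim}\cN(0,1).
\]
Since $\gamma=0$, the buyer is truthful. The price is determined by the quantity, the fee and the supply curve. The only feedback from round $t$ is therefore
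\[
Y_t:=k_0Q_t=1+\theta b_t+\zeta_t,\qquad\text{where }b_t=1-\epsilon_{St}-a_t\text{ is known to the platform}.
\]
The best fee is $a_t^*=\frac12(1+1/\theta-\epsilon_{St})$. With $e_t=a_t-a_t^*$, we get
\begin{equation}\label{eq:design}
b_t=\frac{1-1/\theta}{2}-\frac{\epsilon_{St}}2-e_t,\qquad\text{so}\qquad b_t^2\le3\omega^2+\epsilon_{St}^2+3e_t^2 .
\end{equation}

Draw $\theta$ from the density $\nu(\theta)=\frac2\omega\sin^2(\pi(1-\theta)/\omega)$. It vanishes at both endpoints and has $\E(\nu'/\nu)^2=4\pi^2/\omega^2=16\pi^2\sqrt T$. From now on, expectations include $\theta$. Let $R=\sum_t\E e_t^2$. Since $k=k_0/\theta\le2k_0$, \eqref{eq:regret} shows that the average regret is at least $R/(2k_0)$. So it suffices to prove
\begin{equation}\label{eq:goal}
R\ \ge\ \frac1{648}\int_0^T\frac{\ud s}{\sqrt T+s\sigma_S^2}=\frac{\log(1+\sigma_S^2\sqrt T)}{648\,\sigma_S^2}.
\end{equation}
The integral is at most $\sqrt T$, so we may assume $R\le\sqrt T$.

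We now carry out the scalar van Trees argument. Condition on the features, the supply shocks and the algorithm's random seed, all of which are independent of $\theta$. Each $a_i$ and $b_i$ is then a function of $Y_1,\dots,Y_{i-1}$ alone. With $\varphi$ the standard Gaussian density, $(\theta,Y_1,\dots,Y_{t-1})$ has density $p=\nu(\theta)\prod_{i<t}\varphi(Y_i-1-\theta b_i)$ and score
\[
S_t=\partial_\theta\log p=\frac{\nu'(\theta)}{\nu(\theta)}+\sum_{i<t}b_i\zeta_i .
\]
These summands are orthogonal, because $\zeta_i$ is centered and independent of $(\theta,b_1,\dots,b_i,\zeta_1,\dots,\zeta_{i-1})$. Taking full expectations and using \eqref{eq:design},
\[
\E S_t^2\le16\pi^2\sqrt T+3T\omega^2+(t-1)\sigma_S^2+3R\le162\bigl(\sqrt T+(t-1)\sigma_S^2\bigr).
\]
For fixed observations, $\partial_\theta e_t=1/(2\theta^2)\ge\frac12$. Since $p$ vanishes at both endpoints, integration by parts in $\theta$ gives $\E[e_tS_t]=-\E[\partial_\theta e_t]\le-\frac12$. By Cauchy--Schwarz,
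\[
\E e_t^2\ \ge\ \frac1{4\,\E S_t^2}\ \ge\ \frac1{648\bigl(\sqrt T+(t-1)\sigma_S^2\bigr)} .
\]
Summing over $t=1,\dots,T$ proves \eqref{eq:goal}. \qed

\end{document}
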